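# Which Actions Can Be Tracked with ψ-forms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** PSIPLAN describes an agent's knowledge of an infinite open world by ground atoms and ψ-forms, which are universally quantified negative clauses with exceptions. Its actions have finitely many effects, all unconditional. We determine how far this restriction can be lifted while keeping state update exact. We consider deterministic actions with ψ-form preconditions and universally quantified effects whose conditions are quantifier-free. The vocabulary is finite and contains a binary predicate that the action neither reads nor changes. We prove that the full language of atoms and ψ-forms is closed under such an action if and only if the action is monotone, copies no atom, produces only finitely many atoms unconditionally, and has no repeatable choice between two ways of producing an atom. The criterion is decidable. Among these actions we identify those that never lengthen clauses. Finally, for a fixed finite action library, bounded clause length and two basic actions always available, we show that planning with a unary length bound is NP-complete if all library actions are conjunctive, and $\Sigma_2^p$-complete otherwise.

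*Key words:* knowledge representation and reasoning, planning with incomplete information, conditional effects, progression.

## 1. Introduction

An agent that plans without listing possible worlds needs a language that can express what it knows after each action. The PSIPLAN representation of Babaian and Schmolze [2] has this property even when the set of objects is infinite. A state of knowledge consists of finitely many facts and finitely many statements such as *no box other than B holds anything fragile*. An action sets finitely many atoms to fixed truth values, and the update rule of [2] describes exactly the worlds that can result.

Many ordinary actions are not of this kind. Consider a warehouse robot that does not know the contents of its boxes. It may

- (a) tip one box into another that is known to be empty,
- (b) tip one box into another that is known to hold at most five items,
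- (c) tip one box into an arbitrary other box, or
- (d) run a machine that labels exactly the fragile items.

Each of these actions has a conditional effect on every object. We show that ψ-forms can always express the result of (a). They can always express the result of (b), but may need longer clauses. For (c) and (d) there are states whose successor they cannot express at all.

These are instances of a general question: *under which actions is the language of atoms and ψ-forms closed?* We call such actions trackable. We answer the question for deterministic actions with quantifier-free effect conditions and arbitrary PSIPLAN preconditions, assuming that some binary predicate is not involved in the action. Our contributions are the following.

- We give four conditions that together are necessary and sufficient for trackability (Theorem 3.2). They are decidable, whereas trackability is undecidable once effect conditions may contain quantifiers. For a fixed trackable action and bounded clause length, the update takes polynomial time.
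- We characterize the trackable actions that never increase clause length (Theorem 3.13).
- We prove an NP versus $\Sigma_2^p$ dichotomy for bounded planning (Theorem 4.1). It assumes bounded clause length, a fixed finite library, and two basic actions that clear and combine atoms. Babaian and Schmolze suggest that the low complexity of PSIPLAN comes from its lack of conditional effects. The dichotomy shows which conditional effects are responsible for the increase.

The results concern ψ-forms in general, as defined in [2, Section 2.1]. The algorithms of [2] use the narrower *fixed length* ψ-forms. That fragment is not closed even under moving one atom (Example 3.15), and our polynomial bounds do not rely on it.

### 1.1. Prior Approaches

Progression of a first-order knowledge base is in general second-order [16]. Liu and Lakemeyer [17] and Claßen and Liu [7] give classes of actions and knowledge bases for which it stays first-order, or stays within a smaller fragment. These are sufficient conditions. Their target languages also allow positive literals inside disjunctions, so they do not give closure of ψ-forms. The only closure theorem for ψ-forms known to us is the one in [2].

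The finite combinatorial core of one of our four conditions is known from a different field. In work on cubical sets, Krishnan and Rudman [14] describe the monotone maps between finite Boolean lattices that send intervals onto intervals. Lemma 3.5 is their result. Our main work concerns what is absent from their setting: infinitely many objects, quantified preconditions, and the need for a finite description of the result.

### 1.2. A brief look at the obstacles

**Example 1.1.** After action (d), the robot knows that an item is labeled if and only if it is fragile. Starting from complete ignorance, it considers a labeled fragile vase possible and an unlabeled fragile vase impossible. Negative clauses cannot say this, because they remain true when a true atom is made false. The difficulty is that the truth value of one atom has been copied to a second.

Action (c) copies nothing, and it fails for another reason. Suppose the robot knows that no two items in the same box react with each other:

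$$[\neg In(x,b)\vee\neg In(y,b)\vee\neg Reacts(x,y)].$$

After tipping $Src$ into $Dst$, it knows that the reaction graph on the contents of $Dst$ is bipartite. Saying so takes a clause for every odd cycle, and finitely many ψ-forms cannot supply these.

In (b), too, each item may have come from either box. However, naming five items settles where every item came from. We will show that whenever the odd cycle construction is unavailable, a bounded number of named objects settles all such choices.

Section 2 defines states and actions. Section 3 proves the characterization, and Section 4 treats planning. Section 5 reviews related work, and Section 6 concludes.

## 2. The language of states and actions

### 2.1. Definitions and notation

We fix a finite set of predicates of arity at most $r$ and a countably infinite set of constants, which denote distinct objects. There are no other function symbols. An **atom** is always ground, and a **world** is any set of atoms. We write $u+q$ and $u-q$ for adding and removing one element, and $\mathrm{con}(\cdot)$ for the set of constants in an expression. An atom is **over** $L$ if its constants lie in $L$.

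A **clause** is a nonempty finite set $N$ of atoms, read as the disjunction of their negations. Thus $w$ satisfies $N$ when $N\not\subseteq w$. A **ψ-form**

$$[\neg Q_1\vee\dots\vee\neg Q_n\ \text{ except }\{\sigma_1,\dots,\sigma_m\}]$$

has a main clause, which may contain variables, and substitutions $\sigma_i$ that bind some of these variables to constants or to one another. It denotes the ground instances of the main clause that are not ground instances of the main clause under any $\sigma_i$.

A **state of knowledge (SOK)** $s$ is a finite set of atoms and ψ-forms. Its atoms form its **base**, and its clauses are those denoted by its ψ-forms. Its **length** is the largest number of literals in a main clause, or 1 if it has no ψ-form. The set $I(s)$ of its **models** consists of the worlds that contain the base and satisfy the clauses.

### 2.2. States as Sets

For a finite set $L$ of constants, let $G_L$ be the group of permutations of the constants that fix every member of $L$. It acts on atoms, clauses and worlds. The set of clauses of $s$ is $G_L$-invariant whenever $\mathrm{con}(s)\subseteq L$. The converse lets us specify a SOK by its clauses.

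**Lemma 2.1.** *A $G_L$-invariant family of clauses, each of size at most $C$, is denoted by finitely many ψ-forms with at most $C$ literals each.*

*Proof.* The family is a finite union of orbits. Take a clause from one orbit and replace its $n$ constants outside $L$ by variables $x_1,\dots,x_n$. Add the exceptions $\{x_i=x_j\}$ for $i<j$ and $\{x_i=c\}$ for $c\in L$. The instances that mention $n$ constants outside $L$ form the orbit. The instances that mention fewer are exactly the excepted ones. ∎

**Observation 2.2.**

1. *The base of a satisfiable SOK is its least model, and every world between the base and a model is a model.*
2. *Suppose a finite family of finite worlds has a least member and contains every world between that member and any other. Then it is $I(s)$ for some SOK $s$.*
3. *Let $s$ be satisfiable and $T_0\subseteq T$. Suppose no model contains $T$, but for each $e\in T_0$ some model contains $T-e$. Then $s$ has length at least $|T_0|$.*

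*Proof.* Part 1 is immediate.

For part 2, let $F$ be the union of the family and take the least member as base. As clauses, take all singletons outside $F$ and all subsets of $F$ contained in no member. Lemma 2.1 applies.

For part 3, let $B$ be the base. The world $B\cup T$ is not a model, so it contains a clause $N$ of $s$. If $N$ missed some $e\in T_0$, it would lie in $B\cup(T-e)$ and hence in a model. So $T_0\subseteq N$. ∎

### 2.3. Actions and Causes

An **action** $a$ consists of a satisfiable SOK $\mathcal P(a)$, its precondition, and a quantifier-free formula $\gamma_P(\vec x)$ for each predicate $P$. These formulas may use equality and constants. The result of $a$ in a world $w$ is

$$do(a,w)=\{P(\vec c)\mid w\models\gamma_P(\vec c)\}.$$

This covers the actions of [2], ground conditional effects, and universally quantified conditional effects in which every variable of the condition occurs in the affected atom.

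An action $a$ is **executable** in $s$ if $\emptyset\ne I(s)\subseteq I(\mathcal P(a))$. A **successor** of $s$ is a SOK $s'$ with

$$I(s')=\{do(a,w)\mid w\in I(s)\}.$$

This equality is what [2] calls a correct and complete update. We call $a$ **trackable** if every SOK in which it is executable has a successor.

A binary predicate $E$ is **spare** for $a$ if $\gamma_E(x,y)$ is $E(x,y)$ and $E$ occurs nowhere else in $a$. Having a spare predicate means that the agent may know something about a relation that the action ignores, such as $Reacts$ in Example 1.1.

For a given action, $K$ denotes its set of constants, $A$ the base of its precondition, and $C_0$ the length of its precondition. A world is **legal** if it is a model of $\mathcal P(a)$. A set $M$ of atoms is **admissible** if $A\cup M$ is legal. Every subset of a legal world is admissible.

A **cause** of an atom $p$ is an inclusion-minimal admissible set $M$ with $p\in do(a,A\cup M)$. Whether $p\in do(a,w)$ depends only on the atoms of $w$ over $K\cup\mathrm{con}(p)$. This gives the following facts, which we use freely.

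- The causes of $p$ are disjoint from $A$ and consist of atoms over $K\cup\mathrm{con}(p)$. In particular, there are finitely many.
- If $w$ is legal and $p\in do(a,w)$, then $w$ contains a cause of $p$.
- For $\pi\in G_K$, the causes of $\pi p$ are the images under $\pi$ of the causes of $p$.
- If $E$ is spare, legality does not depend on $E$-atoms. An $E$-atom $e$ has the single cause $\{e\}$ and occurs in no cause of another atom.

**Example 2.3.** Tipping $Src$ into $Dst$ is given by

$$\gamma_{In}(x,y)\;=\;\bigl(y\ne Src\wedge In(x,y)\bigr)\vee\bigl(y=Dst\wedge In(x,Src)\bigr),$$

with the other predicates unchanged. Without a precondition, $In(c,Dst)$ has the two causes $\{In(c,Src)\}$ and $\{In(c,Dst)\}$. Under the precondition $[\neg In(x,Dst)]$, only the first is admissible.

## 3. Trackable Actions

We first state the characterization and then prove its two directions. The last subsection treats the cost of update.

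### 3.1. The Four Conditions

A **choice** consists of an atom $p$, two distinct causes $M_0,M_1$ of $p$, and a nonempty set $X\subseteq\mathrm{con}(p)\setminus K$. Put $L=K\cup(\mathrm{con}(p)\setminus X)$. A **repetition** of the choice is a set

$$\rho_1M_{\varepsilon_1}\cup\dots\cup\rho_nM_{\varepsilon_n},$$

where $\varepsilon_i\in\{0,1\}$, $\rho_i\in G_L$, and the sets $\rho_iX$ are pairwise disjoint. It supplies a cause for each of $n$ renamed copies of $p$. The choice is **repeatable** if all its repetitions are admissible.

**Observation 3.1.** *A choice is repeatable as soon as one repetition with $C_0$ copies of $M_0$ and $C_0$ copies of $M_1$ is admissible.*

*Proof.* Suppose some repetition is inadmissible. Then a clause of $\mathcal P(a)$ lies in the union of $A$ and at most $C_0$ of its copies. A member of $G_L$ carries these copies to distinct copies of the same causes in the given repetition. It preserves $A$ and the clauses of $\mathcal P(a)$, so the given repetition is inadmissible too. ∎

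**Theorem 3.2 (Trackability).** *Let $a$ be an action with a spare predicate. Then $a$ is trackable if and only if all of the following hold.*

- **(T1) Monotonicity.** *If $u\subseteq w$ are legal, then $do(a,u)\subseteq do(a,w)$.*
- **(T2) No copying.** *If $M$ and $M'$ are causes of distinct atoms and $M\cup M'$ is admissible, then $M\cap M'=\emptyset$.*
- **(T3) Finite creation.** *The world $do(a,A)$ is finite.*
- **(T4) No repeatable choice.** *No choice of $a$ is repeatable.*

*The conditions are sufficient even without a spare predicate.*

Under (T1), causes describe the action completely. For legal $w$,

$$p\in do(a,w)\iff w\text{ contains a cause of }p.\tag{3.1}$$

**Example 3.3.** Each condition can fail alone. Toggling one atom violates only (T1). The labeling action (d) violates only (T2), since $\{Fragile(c)\}$ causes both $Labeled(c)$ and $Fragile(c)$. Making a unary predicate true of everything violates only (T3). Action (c) violates only (T4).

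Action (b) satisfies all four conditions, because six copies of $\{In(c,Dst)\}$ are inadmissible. So do action (a) and all actions of [2].

If the precondition is empty or has length 1, every union of admissible sets is admissible. The theorem then has a simpler form: the action is monotone, causes of distinct atoms are disjoint, and each atom that mentions a constant outside $K$ has either no cause or a single nonempty one.

### 3.2. Necessity

In this subsection $E$ is a spare predicate. We first note what a failure of (T1) looks like. Suppose $u\subseteq w$ are legal and $p\in do(a,u)\setminus do(a,w)$. Then $p$ is not an $E$-atom. Restrict both worlds to the non-$E$ atoms over $K\cup\mathrm{con}(p)$, and pass from the smaller to the larger one atom at a time. This yields finite legal worlds, which we rename $u$ and $u+q$, that contain no $E$-atoms and satisfy

$$p\in do(a,u),\qquad p\notin do(a,u+q).\tag{3.2}$$

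**Lemma 3.4.** *A trackable action satisfies (T1) and (T3).*

*Proof.* Some SOK has $A$ as its only model. Its successor has $do(a,A)$ as its only model, and therefore as its base. This proves (T3).

Suppose (3.2) holds, and let $e$ be an $E$-atom. By Observation 2.2(2), some SOK has exactly the models $u$, $u+q$ and $u+e$, all of which are legal. Its successor has exactly the models

$$y=do(a,u),\qquad y'=do(a,u+q),\qquad y+e.$$

Since $y\not\subseteq y'$ and $e\notin y$, the least model must be $y'$. Then $y'+e$ lies between $y'$ and $y+e$, so it is a model. The only model containing $e$ is $y+e$. Hence $y'=y$, contrary to (3.2). ∎

For (T2) we need the two-output case of [14, Lemma 3.16]. We include a short proof. Boolean functions are viewed as functions of the set of true variables.

**Lemma 3.5 (Krishnan and Rudman).** *Let $f,g$ be monotone Boolean functions on a finite set $H$ of variables. Suppose that whenever $u\subseteq v$, $(f,g)(u)=(0,0)$ and $(f,g)(v)=(1,1)$, both $(1,0)$ and $(0,1)$ are attained between $u$ and $v$. Then $f$ and $g$ depend on disjoint sets of variables.*

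*Proof.* Call $u\not\ni x$ an $x$-step of $f$ if $f(u)=0$ and $f(u+x)=1$. Take a counterexample with $|H|$ least, and let both functions depend on $x$.

The hypothesis survives fixing a variable. By minimality, every $x$-step of $f$ therefore disagrees with every $x$-step of $g$ on all variables other than $x$. So each function has exactly one $x$-step. Both functions then depend on every other variable $y$, since otherwise flipping $y$ would give a second $x$-step. The same argument now applies to each variable, so $f$ and $g$ each have exactly one $y$-step for every $y\in H$.

Every variable lies in a minimal true set of $f$. If $M$ is such a set and $y\in M$, then $M-y$ is a $y$-step. Hence the minimal true sets partition $H$. If two of them, $M$ and $M'$, had $|M'|\ge2$, then $M-y+z$ with $y\in M$ and $z\in M'$ would be a second $y$-step.

So $f$ is the conjunction or the disjunction of all the variables, and so is $g$. Then $f\le g$ or $g\le f$, and the hypothesis fails for $u=\emptyset$, $v=H$. ∎

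**Lemma 3.6.** *A trackable action satisfies (T2).*

*Proof.* Let $M,M'$ be causes of $p\ne p'$ with $H=M\cup M'$ admissible. For $u\subseteq H$, let $f(u)$ and $g(u)$ be the truth values of $p$ and $p'$ in $do(a,A\cup u)$. Both functions are monotone by (T1).

Suppose $u\subseteq v$ give the values $(0,0)$ and $(1,1)$. The worlds between $A\cup u$ and $A\cup v$ are legal, and they are the models of a SOK. Its successor has least model $y=do(a,A\cup u)$ and a model containing $y+p+p'$. So $y+p$ and $y+p'$ are models of the successor, and both mixed values are attained.

Lemma 3.5 now applies. By minimality of causes, $f$ depends on every member of $M$ and $g$ on every member of $M'$. Thus $M\cap M'=\emptyset$. ∎

The last condition generalizes the odd cycles of Example 1.1.

**Lemma 3.7.** *A trackable action satisfies (T4).*

*Proof.* Suppose the choice $(p,M_0,M_1,X)$ is repeatable. Since $p$ has two causes, all its causes are nonempty. Fix $x\in X$ and $\rho_1,\rho_2,\ldots\in G_L$ with the sets $\rho_iX$ pairwise disjoint. Write $p_i=\rho_ip$ and $x_i=\rho_ix$. Form $s$ by adding to $\mathcal P(a)$ the $G_L$-orbits of these clauses:

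- (i) each cause of $p$ other than $M_0$ and $M_1$;
- (ii) $\rho_1M_j\cup\rho_2M_j\cup\{E(x_1,x_2)\}$, for $j=0,1$.

The world $A$ is a model of $s$, so $a$ is executable in $s$. Let $s'$ be a successor. For odd $n\ge3$, put

$$T_0=\{E(x_1,x_2),\dots,E(x_{n-1},x_n),E(x_n,x_1)\},\qquad T=T_0\cup\{p_1,\dots,p_n\}.$$

*No model of $s'$ contains $T$.* A predecessor of such a model would contain $T_0$ and a cause of each $p_i$. By (i), that cause is $\rho_iM_{\varepsilon_i}$ for some $\varepsilon_i\in\{0,1\}$. By (ii), neighbors on the cycle have different values $\varepsilon_i$. This is impossible for odd $n$.

*For each $e\in T_0$, some model of $s'$ contains $T-e$.* Choose $\varepsilon_i$ alternating along the path $T_0-e$, and let

$$U=\bigcup_{i=1}^n\rho_iM_{\varepsilon_i},\qquad w=A\cup U\cup(T_0-e).$$

The world $w$ is legal by repeatability, and $T-e\subseteq do(a,w)$ by (3.1). It remains to check the added clauses.

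Suppose $\pi M\subseteq w$, where $\pi\in G_L$ and $M$ is a cause of $p$. Then $\pi M$ is a nonempty subset of $U$, so it meets some $\rho_iM_{\varepsilon_i}$. By (T2), $\pi p=p_i$. Thus $\pi$ agrees with $\rho_i$ on $K\cup\mathrm{con}(p)$, and $\pi M=\rho_iM$. By (T2) again, this set meets none of the other copies in $U$. So $M\subseteq M_{\varepsilon_i}$, and minimality gives

$$M=M_{\varepsilon_i}\quad\text{and}\quad\pi x=x_i.$$

This excludes clauses of type (i) from $w$. Applied to both causes in a clause of type (ii), it shows that such a clause inside $w$ would contain an edge $E(x_i,x_l)$ with $\varepsilon_i=\varepsilon_l$. The path has no such edge. Hence $w\in I(s)$.

By Observation 2.2(3), the length of $s'$ is at least $n$ for every odd $n\ge3$, a contradiction. ∎

### 3.3. Sufficiency

Now assume (T1)–(T4). Let $a$ be executable in a SOK $s$ with base $B$ and length at most $C$. Call a set $y$ of atoms **feasible** if $y\subseteq do(a,w)$ for some $w\in I(s)$. By (3.1), this holds exactly when one can pick a cause $M_p$ for each $p\in y$ so that

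$$B\cup\bigcup_{p\in y}M_p\in I(s).\tag{3.3}$$

**Lemma 3.8.** *The world $B'=do(a,B)$ is finite. The worlds $do(a,w)$ with $w\in I(s)$ are exactly the feasible supersets of $B'$.*

*Proof.* Each atom of $B'\setminus do(a,A)$ has a nonempty cause inside $B$. These causes are pairwise disjoint by (T2). With (T3), this shows that $B'$ is finite.

Every $do(a,w)$ with $w\in I(s)$ is feasible, and it contains $B'$ by (T1). Conversely, let $y\supseteq B'$ be feasible, and let $u$ be the model in (3.3). Then $y\subseteq do(a,u)$. Suppose $p'\in do(a,u)\setminus y$. A cause of $p'$ inside $u$ is disjoint from every $M_p$ by (T2), so it lies in $B$. Then $p'\in B'\subseteq y$, a contradiction. Hence $y=do(a,u)$. ∎

The infeasible sets are the natural clauses of the successor, and we must show that small ones suffice. The first step is a combinatorial lemma, proved in the manner of the sunflower lemma [9].

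Suppose some $d$-tuples of distinct constants are colored. A **mixed $n$-sunflower** consists of $n$ tuples of one color and $n$ of another, such that all $2n$ tuples agree on a proper subset $J$ of the positions and their sets of entries outside $J$ are pairwise disjoint. Two tuples are **$Z$-alike** if, at every position, their entries are equal or are both outside $Z$.

**Lemma 3.9.** *For all $d\ge0$ and $m,n\ge1$ there is a number $\kappa_d$ with the following property. For every partial $m$-coloring of $d$-tuples with no mixed $n$-sunflower, there is a set $Z$ of at most $\kappa_d$ constants such that $Z$-alike colored tuples have the same color.*

*Proof.* We use induction on $d$, with $\kappa_0=0$. Let $d>0$ and $t=(d+1)n$. Call a color large if it has $t$ pairwise disjoint tuples.

At most one color is large. Otherwise, take $n$ disjoint tuples of one large color. They meet at most $dn$ of the $t$ disjoint tuples of another. At least $n$ remain, giving a mixed sunflower with $J=\emptyset$.

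For each color that is not large, take a maximal family of pairwise disjoint tuples of that color. Let $Y$ be the set of all their entries. Then $|Y|\le mdt$, and every colored tuple avoiding $Y$ has the large color.

For a position $i$ and $c\in Y$, take the colored tuples with $c$ at position $i$ and delete that position. The resulting coloring has no mixed $n$-sunflower, because restoring the position would give one in the original coloring. Induction supplies a set $Z_{i,c}$. Let $Z$ be the union of $Y$ and all the sets $Z_{i,c}$. Its size is at most $\kappa_d=mdt(1+d\kappa_{d-1})$.

Consider two $Z$-alike colored tuples. If both avoid $Y$, both have the large color. Otherwise they have the same $c\in Y$ at some position $i$, and their remainders are $Z_{i,c}$-alike. Again their colors agree. ∎

A **$Z$-selector** is a function $\tau$ that picks a cause $\tau(p)$ for every atom that has one, in such a way that $\tau(\pi p)=\pi\tau(p)$ for all $\pi\in G_{K\cup Z}$. We write $\tau[y]=\bigcup_{p\in y}\tau(p)$.

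Selectors have a concrete description. Each of the finitely many $G_K$-orbits of atoms consists of the instances $p[\vec c]$ of one pattern, where $\vec c$ ranges over the $d$-tuples of distinct constants outside $K$, for some $d\le r$. The causes of $p[\vec c]$ can be numbered uniformly as $M_1[\vec c],\dots,M_m[\vec c]$. A $Z$-selector picks one number for each $G_{K\cup Z}$-orbit of atoms that have causes. Consequently, an assignment of causes to some atoms extends to a $Z$-selector exactly when atoms in the same $G_{K\cup Z}$-orbit receive the same number.

**Lemma 3.10.** *There is a number $k$, depending only on $a$, such that for every feasible $y$ there are a set $Z$ of at most $k$ constants and a $Z$-selector $\tau$ with $B\cup\tau[y]\in I(s)$.*

*Proof.* Pick causes $M_p$ as in (3.3). Within each $G_K$-orbit, give $\vec c$ the color $j$ if $p[\vec c]\in y$ and its chosen cause is $M_j[\vec c]$.

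Suppose there were a mixed $C_0$-sunflower. Take one of its tuples $\vec c$, and let $X$ be the set of its entries outside $J$. The atom $p[\vec c]$, its causes of the two colors, and $X$ form a choice. The chosen causes of the $2C_0$ tuples form a repetition of this choice with $C_0$ copies of each cause. The repetition lies inside the legal world (3.3). By Observation 3.1 the choice is repeatable, contrary to (T4).

So Lemma 3.9 applies to each orbit. Let $Z$ be the union of the resulting sets. Its size is bounded in terms of $a$ alone. Two atoms of $y$ in the same $G_{K\cup Z}$-orbit have $Z$-alike tuples, and therefore the same color. Hence $p\mapsto M_p$ extends to a $Z$-selector. ∎

For $|Z|\le k$, the number of $G_{K\cup Z}$-orbits of atoms is bounded. So the number of $Z$-selectors is at most some $h\ge1$ that does not depend on $Z$ or $s$.

**Lemma 3.11.** *Every infeasible set, finite or infinite, has an infeasible subset of size at most*

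$$C'=hC\sum_{i=0}^{k}(rhC)^i.\tag{3.4}$$

*Proof.* Let $y$ be infeasible. An atom without a cause is infeasible by itself, so assume that every atom of $y$ has a cause.

Let $|Z|\le k$. For each $Z$-selector $\tau$, the world $B\cup\tau[y]$ is not a model of $s$, so it contains a clause of $s$. That clause is covered by $B$ and the selected causes of at most $C$ atoms of $y$. Collecting these atoms over all $\tau$ gives a set $y_Z\subseteq y$ of size at most $hC$ such that

$$B\cup\tau[y_Z]\notin I(s)\quad\text{for every }Z\text{-selector }\tau.\tag{3.5}$$

We now branch as in the usual search tree for hitting sets [8]. Let $\mathcal Z$ be the least family that contains $\emptyset$ and contains $Z+c$ whenever $Z\in\mathcal Z$, $|Z|<k$ and $c\in\mathrm{con}(y_Z)$. It has at most $(rhC)^i$ members of size $i$. So $y^*=\bigcup_{Z\in\mathcal Z}y_Z$ has at most $C'$ atoms.

Suppose $y^*$ is feasible. Lemma 3.10 gives a set $Z^*$ with $|Z^*|\le k$ and a $Z^*$-selector $\tau^*$ with $B\cup\tau^*[y^*]\in I(s)$. Choose $Z\in\mathcal Z$ maximal subject to $Z\subseteq Z^*$. No $c\in Z^*\setminus Z$ occurs in $y_Z$, since then $|Z|<k$ and $Z+c\in\mathcal Z$.

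It follows that two atoms of $y_Z$ in the same $G_{K\cup Z}$-orbit are also in the same $G_{K\cup Z^*}$-orbit. So $\tau^*$ agrees on $y_Z$ with some $Z$-selector $\tau$. The world $B\cup\tau[y_Z]$ then lies between $B$ and a model of $s$, and is itself a model. This contradicts (3.5). ∎

*Proof of Theorem 3.2.* Lemmas 3.4, 3.6 and 3.7 give necessity.

For sufficiency, consider the infeasible sets of size at most $C'$. Each is nonempty, and the family is invariant under $G_{K\cup\mathrm{con}(s)}$. By Lemmas 2.1 and 3.8, there is a SOK $s'$ with these clauses and base $B'$. By Lemma 3.11, its models are the feasible supersets of $B'$. By Lemma 3.8, it is a successor of $s$. ∎

### 3.4. Complexity of Update

Following [2], a SOK is **saturated** if every atom or ground clause that it entails is entailed by one of its members.

**Theorem 3.12.** *Conditions (T1)–(T4) are decidable. For a fixed action satisfying them, there is a $k$ such that every SOK of length at most $C$ in which the action is executable has a saturated successor of length $O(C^{k+1})$. For fixed $C$, this successor is computable in polynomial time.*

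*Proof.* Up to $G_K$, there are finitely many atoms, pairs of atoms and choices, and their causes are computable. This decides (T2). For (T1), it suffices to examine, for each $p$, the worlds over $K\cup\mathrm{con}(p)$. Since $do(a,A)$ is $G_K$-invariant, (T3) says that all its atoms are over $K$. Observation 3.1 decides (T4).

The successor constructed above has length at most (3.4). An atom that it entails lies in its base. A clause that it entails is infeasible, and so contains one of its clauses. Thus it is saturated.

Let $L=K\cup\mathrm{con}(s)$. The base $B'$ is finite and $G_L$-invariant, so it is over $L$ and can be computed directly. Every orbit of sets of at most $C'$ atoms has a representative over $L$ and $rC'$ further constants. There are polynomially many such sets. For each, we test (3.3) for a bounded number of assignments of causes. A finite world is tested against $s$ by matching each of its subsets of size at most $C$ with the main clauses and exceptions of $s$. Lemma 2.1 then writes down the ψ-forms. ∎

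Along a plan, the bound (3.4) would compound. We next determine when there is no growth at all. Call an action **conjunctive** if it satisfies (T1) and every atom has at most one cause.

**Theorem 3.13.** *Let $a$ be a trackable action with a spare predicate, and let $C\ge\max(2,C_0)$. Consider the SOKs of length at most $C$ in which $a$ is executable.*

1. *If $a$ is conjunctive, each of them has a successor of length at most $C$.*
2. *Otherwise, one of them has no successor of length less than $2C-1$.*

*Proof.* In case 1 there is only one selector. So we may take $k=0$ and $h=1$ in (3.4).

In case 2, let $M_0\ne M_1$ be causes of $p$. Take disjoint sets $U_0,U_1$ of $C-1$ spare atoms each, and put $U=U_0\cup U_1$. Form $s$ by adding to $\mathcal P(a)$

- a unit clause for every atom outside $A\cup M_0\cup M_1\cup U$, and
- the clause $U_j+q$ for each $j\in\{0,1\}$ and each $q\in M_j\setminus M_{1-j}$.

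Let $T=U+p$. In a model of $s$ containing $U$, any cause of $p$ would lie in $M_0\cap M_1$, contrary to minimality. So $T$ is infeasible.

The model $A\cup U$ shows that $T-p$ is feasible. For $e\in U_j$, the model $A\cup M_j\cup(U-e)$ shows that $T-e$ is feasible. Observation 2.2(3) gives length at least $|T|=2C-1$. ∎

**Example 3.14.** The exponent in Theorem 3.12 must depend on the action. Tip $Src$ into $Dst$ under the precondition that $Dst$ holds at most $k$ items. Take $n\ge k$ and a set of $n+k$ items. For each $n$-element subset $J$ of these items, take a separate spare atom $e_J$ and add to the precondition the clause

$$\{e_J\}\cup\{In(c,Src)\mid c\in J\}.$$

The resulting SOK has length $n+1$. Let $T$ consist of all the atoms $e_J$ and of $In(c,Dst)$ for all $n+k$ items. It is infeasible, since at least $n$ items must come from $Src$. Each $T-e_J$ is feasible: put the items of $J$ in $Src$ and the rest in $Dst$. So every successor has length at least $\binom{n+k}{k}$. The complete hypergraph used here is the extremal example of Bollobás [4].

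The last two statements explain our choice of state language and action language.

**Example 3.15.** A ψ-form is *fixed length* if no two of its literals unify after their variables are renamed apart [2]. One such ψ-form is $[\neg Q(F)\vee\neg P(x)\text{ except }\{\{x=F\}\}]$, where $F$ is a constant. Apply the trackable action that gives $P(F)$ the value of $Q(F)$ and makes $Q(F)$ false.

Any successor has empty base and has $\{P(F),P(c)\}$ as a clause for every $c\ne F$. One of its ψ-forms denotes infinitely many of these clauses. That ψ-form has at least two $P$-literals, one of them with a variable, so it is not fixed length.

**Observation 3.16.** *If the formulas $\gamma_P$ may contain quantifiers, trackability is undecidable, for a suitable fixed vocabulary.*

*Proof.* Let $\varphi$ be an equality-free sentence about one binary predicate, and let $p,q$ be distinct atoms of another predicate. Consider the action that gives $p$ the old value of $q$ and gives $q$ the old value of $q\wedge\varphi$.

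If $\varphi$ is unsatisfiable, the action moves $q$ to $p$ and is trackable. Otherwise $\varphi$ has a countably infinite model. The worlds reached from the empty SOK then include $\emptyset$ and a world containing $q$, but not $\{q\}$. By Observation 2.2(1), there is no successor. Satisfiability of such sentences is undecidable [5]. ∎

## 4. Planning with Conditional Effects

### 4.1. Planning Problem

Fix a finite library $\Lambda$ of actions with a common spare predicate $E$. They need not be trackable. Fix a bound $C\ge3$ that is at least the length of their preconditions. We also allow the following **basic actions**, which have no preconditions and are both trackable and conjunctive.

- $merge(p,q)$, for distinct atoms $p$ and $q$, gives $p$ the value of $p\wedge q$ and makes $q$ false.
- $clear$ makes every atom false, except that it leaves the $E$-atoms unchanged.

An **operator** has a SOK as precondition, a core, and an assert list. The core is the identity, a basic action, or a member of $\Lambda$ with its constants renamed injectively. The assert list is a finite consistent set of ground literals. The operator is executable in a world that satisfies both its own precondition and that of its core. It applies the core and then imposes the assert list. The ground actions of [2] are operators with the identity as core.

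A **planning problem** consists of a finite list of operators, a satisfiable initial SOK and a goal SOK. All SOKs in it have length at most $C$. A **solution** is a sequence of operators that, from every model of the initial SOK, is executable and ends in a model of the goal.

*Verification* asks whether a given sequence is a solution. *Bounded planning* asks whether there is a solution of at most $\ell$ steps, where $\ell$ is given in unary.

### 4.2. Complexity of Planning

**Theorem 4.1.** *Fix the vocabulary, $\Lambda$ and $C$ as above.*

1. *If every action in $\Lambda$ is conjunctive, verification is in P and bounded planning is NP-complete.*
2. *Otherwise, verification is coNP-complete and bounded planning is $\Sigma_2^p$-complete.*

*Proof.* Let $L$ consist of the constants of the input, including those of the cores, and $rC$ further constants. There are polynomially many atoms over $L$. Their values after a step depend only on their values before it. By symmetry, if a clause of a precondition or of the goal fails at some step from some initial model, then such a clause over $L$ does.

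The restriction of an initial model to the atoms over $L$ is again a model. So an incorrect plan has a counterexample of polynomial size. This puts verification in coNP and bounded planning in $\Sigma_2^p$.

*Conjunctive libraries.* We check the plan from left to right. Suppose its first $i$ steps are executable from all initial models. For each atom $p$ over $L$, we maintain $R_i(p)$, which is either $\bot$ or a set of atoms over $L$. The invariant is that $p$ holds after $i$ steps from the initial model $w$ exactly when $R_i(p)\ne\bot$ and $R_i(p)\subseteq w$. Any union involving $\bot$ is $\bot$.

Start with $R_0(p)=\{p\}$. Once step $i+1$ is known to be executable, define $R_{i+1}(p)$ as follows.

- It is $\emptyset$ if the step asserts $p$, and $\bot$ if the step asserts $\neg p$.
- Otherwise, it is $\bot$ if $p$ has no cause under the core.
- Otherwise, it is $\bigcup_{q\in M}R_i(q)$, where $M$ is the unique cause of $p$.

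The invariant follows from (3.1). Causes are easy to compute, since there are only finitely many cores up to renaming.

Let $B$ be the initial base. An atom $p$ holds in all worlds reached after $i$ steps exactly when $R_i(p)\ne\bot$ and $R_i(p)\subseteq B$. A clause $N$ holds in all of them exactly when $R=\bigcup_{p\in N}R_i(p)$ is $\bot$ or $B\cup R$ is not an initial model. Only polynomially many clauses need testing. So verification is in P, and bounded planning is in NP.

NP-hardness needs only assert lists, as in [6]. Given a CNF formula, use one initially true atom for each variable and one initially false atom for each disjunction. For each variable and truth value, an operator requires and deletes the variable's atom, and asserts the atoms of the disjunctions which that value satisfies. The goal consists of the atoms of all the disjunctions.

*Other libraries.* Let $a\in\Lambda$ be nonconjunctive. We use $E$-atoms as storage. To **move** $q$ to $p$ means to assert $p$ and then apply $merge(p,q)$.

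A **switch** consists of two incomparable finite sets $S_0,S_1$ of $E$-atoms, a further $E$-atom $t$, and a sequence of operators with the following behavior. Suppose the set of true atoms in $S_0\cup S_1$ is contained in $S_0$ or in $S_1$. Then the sequence is executable, it changes no $E$-atom outside $S_0\cup S_1\cup\{t\}$, and it leaves $t$ true exactly when that set was $S_0$ or $S_1$. We build a switch from $a$ in each of two cases.

*Case 1: some atom $p$ has causes $M_0\ne M_1$.* Take distinct $E$-atoms $e_q$ for $q\in M_0\cup M_1$, and put $S_j=\{e_q\mid q\in M_j\}$. Apply $clear$, assert $A$, move each $e_q$ to $q$, apply $a$, and move $p$ to $t$. Just before $a$ is applied, the true non-$E$ atoms form a set $A\cup u$ with $u\subseteq M_0$ or $u\subseteq M_1$. So the world is legal. By minimality, $a$ produces $p$ exactly when $u$ is $M_0$ or $M_1$.

*Case 2: (T1) fails.* Take $p,u,q$ from (3.2). To negate an $E$-atom $e$, apply $clear$, assert $u$, move $e$ to $q$, apply $a$, and move $p$ to $e$. Now let $S_j=\{e_j\}$. Negate $e_0$ and $e_1$, apply $merge(e_0,e_1)$, negate $e_0$, and move it to $t$. This computes $e_0\vee e_1$.

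We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists V\,\forall W\,\neg\varphi$, where $\varphi$ is in 3-CNF [19]. Give each variable $v\in V\cup W$ its own switch $(S^v_0,S^v_1,t^v)$, on disjoint storage. Choose markers $m^v_j\in S^v_j\setminus S^v_{1-j}$. The initial SOK has these clauses:

- $\{e,e'\}$ for every $v$, every $e\in S^v_0\setminus S^v_1$ and every $e'\in S^v_1\setminus S^v_0$;
- for each disjunction of $\varphi$, the set of markers $m^v_j$ such that $v=j$ falsifies one of its literals.

The first group guarantees the starting condition of every switch. With a new $E$-atom $o$, consider the following program.

1. Assert $o$.
2. For each $v\in V$, apply either $merge(o,m^v_0)$ or $merge(o,m^v_1)$.
3. For each $v\in W$, run its switch and apply $merge(o,t^v)$.

We enforce the order of its $\ell$ steps with further $E$-atoms $c_0,\dots,c_\ell$. Initially $c_0$ is true and the others are false. An operator for step $i$ requires $c_{i-1}$ and asserts $\neg c_{i-1}$ and $c_i$. The goal is $\{c_\ell,[\neg o]\}$. The executable sequences that reach $c_\ell$ correspond exactly to the assignments $\alpha$ to $V$ chosen in line 2.

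Suppose $o$ ends true from some initial model. That model contains $m^v_{\alpha(v)}$ for each $v\in V$, and it contains some $S^v_{\beta(v)}$ for each $v\in W$. By the second group of clauses, $\alpha\cup\beta$ satisfies $\varphi$.

Conversely, suppose $\alpha\cup\beta$ satisfies $\varphi$. The world consisting of $c_0$, the markers $m^v_{\alpha(v)}$ and the sets $S^v_{\beta(v)}$ contains exactly one marker for each variable. It is an initial model, and $o$ ends true from it.

So the sequence for $\alpha$ is a solution exactly when $\forall W\,\neg\varphi(\alpha,W)$ holds. This proves $\Sigma_2^p$-hardness. Taking $V=\emptyset$ proves coNP-hardness of verification. ∎

For trackable actions, Theorems 3.13 and 4.1 thus draw the same boundary: the actions that preserve clause length are those on the NP side. For other actions, representation and complexity come apart. The labeling action (d) is conjunctive, so plans that use it can be verified in polynomial time, although no SOK need describe their intermediate states.

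## 5. Related Work

### 5.1. Representations closed under update

Asking which operations keep a description of possible worlds exact goes back to the representation systems of Imieliński and Lipski [13]. Abiteboul and Grahne [1] study the question for database updates. Their descriptions are tables with null values.

In reasoning about actions, Liu and Lakemeyer [17] treat local-effect and normal actions, including the progression of certain clausal knowledge bases. Claßen and Liu [7] show that two-variable theories and universal theories with constants are preserved by local-effect, normal and acyclic action theories. The last two classes restrict the knowledge base as well as the action. Theorem 3.2 concerns a smaller state language, but it covers every state of that language and gives a necessary and sufficient condition. The classes also differ in substance. Toggling one atom has only a local effect and is not trackable, while action (b) has effects on every object and is trackable.

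For finitely many atoms and no precondition, (T1) and (T2) describe exactly the maps classified by Krishnan and Rudman [14]. Conditions (T3) and (T4) are vacuous there, and finite representability is not an issue.

Two-colorability is the standard example of a property that is defined by forbidden colored patterns but not by finitely many uncolored ones; see Feder and Vardi [10]. Feier, Kuusisto and Lutz [11] decide first-order rewritability of a single such definition in the monadic setting without inequalities. Guzmán-Pro [12] studies quantifier-free reducts of classes with finitely many forbidden induced substructures, and notes that finiteness can be lost. We fix the map and ask that finiteness be preserved for all states satisfying the precondition. We are not aware of an earlier characterization of this property.

### 5.2. Complexity

The rise from NP to the second level of the polynomial hierarchy for planning with incomplete information and conditional effects is established in [3, 20]. Palacios and Geffner [18] obtain complete polynomial translations to classical planning by bounding a width parameter of the problem. Theorem 4.1 instead classifies the actions, and it permits arbitrary interaction among initial clauses of bounded length over infinitely many objects. Classifying a problem by its available Boolean operations is an idea familiar from Lewis [15]. The case $\Lambda=\emptyset$ includes, for ground operators, the NP-completeness that is argued informally in [2].

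## 6. Conclusions

We have studied deterministic actions with quantifier-free effect conditions, ψ-form preconditions and a spare binary predicate, and have shown the following.

- Atoms and ψ-forms can express every successor state exactly when the action satisfies (T1)–(T4). These conditions are decidable.
- A trackable action preserves a length bound $C\ge\max(2,C_0)$ exactly when it is conjunctive. Other trackable actions increase the length at most polynomially in one step, with an exponent that must depend on the action.
- With a fixed finite library, bounded clause length and the two basic actions, bounded planning is NP-complete for conjunctive libraries and $\Sigma_2^p$-complete for all others.

PSIPLAN can therefore be extended with quantified conditional effects, such as moving the unknown contents of a box into an empty one, without losing exact update or polynomial plan verification. We have not characterized the actions that preserve the fixed length fragment, and we have not treated nondeterministic actions.
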